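\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Generalization Bound for Joint Model and Feature Learning:
A Proof by One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-task learning can couple related tasks through shared parameters and
shared features at once. Li, Tian, Liu and Tao gave a data-dependent
generalization bound for a model of this kind. The known proof passes through
Rademacher complexity and has four stages: bounded differences,
symmetrization, contraction, and an estimate for linear classes. This paper
proves the same bound, with the same hypotheses and constants, by one induction
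on the observations. We subtract a quadratic penalty from the generalization
gap and leave its center free. Removing an observation then amounts to moving
the center, at a cost found by completing a square. No Rademacher average is
formed. The only auxiliary result is Hoeffding's lemma for one bounded random
variable, whose proof is included.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{elated} prediction tasks can often be learned from fewer
examples when they are trained together. Two common ways to couple them are to
keep their parameters near a common vector \cite{EP} and to give them a common
feature representation \cite{AEP}. Li, Tian, Liu and Tao \cite{LTLT} combined
the two. Their main theorem \cite[Theorem 2]{LTLT} bounds the gap between the
expected and empirical losses of the combined model. With $T$ tasks and $m$
examples per task, the shared vector contributes a term of order $1/\sqrt{mT}$,
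and the task offsets contribute a term of order $1/\sqrt m$.

The calculation in \cite{LTLT} is elementary, but it starts from two imported
results: a Rademacher generalization theorem and the contraction inequality.
These contain most of the work. Their purpose is to replace the nonlinear loss
by a linear function, after which the supremum over the parameters can be
computed.

We use a different observation: a quadratic penalty plus a linear function is
again a quadratic penalty, up to a constant, with a new center. If the desired
inequality is stated for every center, each loss term can be absorbed into the
penalty, and what remains is the same inequality for one observation fewer.
Hoeffding's argument for a sum of bounded variables then applies directly to
the supremum. The loss need not be convex or smooth, the inputs need not be
bounded, and the tasks may have different distributions and sample sizes.

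Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow.
Section~\ref{sec:model} recalls the model and rewrites it as a single linear
class. The bound is stated in Section~\ref{sec:theory}, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the proof.

\section{Related work}\label{sec:related}

The usual approach to such bounds is the Rademacher method, as developed by
Bartlett and Mendelson \cite{BM}, among others, and applied to linear
multi-task learning by Maurer \cite{M06}. The simplest earlier proof that we
know is its textbook form \cite{MRT}, \cite[Ch.~26]{SSBD}. Written out in full,
it has four stages.
\begin{enumerate}
\item McDiarmid's bounded differences inequality \cite{McD} is derived from
Hoeffding's lemma \cite{H} by a martingale induction. It is applied to the
largest gap and to the empirical Rademacher average of the loss class. (One may
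instead apply it once, to their difference, which also improves the confidence
term.)
\item Symmetrization, with a second sample and a random sign for each
observation, compares the expectations of these two quantities.
\item The contraction inequality of Ledoux and Talagrand \cite{LT} removes the
loss. Its short proof, found in Meir and Zhang \cite{MZ} and extended by Maurer
\cite{M16}, is a second induction on the observations.
\item The Rademacher average of the linear class is bounded by the
Cauchy--Schwarz and Jensen inequalities.
\end{enumerate}
The appendix of \cite{LTLT} quotes the first three stages and carries out the
fourth. The recent text of Bandeira, Singer and Strohmer \cite[Ch.~9]{BSS} also
treats Lipschitz losses by contraction.

The closest work to ours is that of Kakade, Sridharan and Tewari \cite{KST} and
of Kakade, Shalev-Shwartz and Tewari \cite{KSST}. They subtract a strongly
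convex penalty and control the resulting supremum one observation at a time.
They do this for the linear Rademacher process, so their argument replaces the
fourth stage and keeps the other three. Penalized suprema also underlie offset
Rademacher complexity \cite{LRS,Z}. Strengthening an induction by a free state
variable is the principle of the Burkholder method; see Foster, Rakhlin and
Sridharan \cite{FRS}.

Several other ingredients below are borrowed. The feature map is a rescaling of
that of Evgeniou and Pontil \cite{EP}. Equation \eqref{eq:swap} rests on the
replace-one identity from the stability analysis of Bousquet and Elisseeff
\cite{BE}. Comparing two maximizers is the idea behind the proof of contraction
\cite{LT,MZ}, and the conditional use of Hoeffding's lemma is that of
\cite{H,McD}. Selecting a scale by a fixed-point equation is familiar from
localization \cite{BBM}.

What we add is the moving center, applied to the unsymmetrized nonlinear
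process. With it, one induction replaces all four stages, and the theorems that
connect them are not needed. The passage to the empirical covariance uses only
the one-point case of the same lemma and a scalar equation. We are not aware of
this argument in the literature. The bound itself is not new.

\section{Joint model and feature learning}\label{sec:model}

We first recall the problem analyzed in \cite{LTLT} and then place its
parameters in a Euclidean unit ball. Throughout, $\|\cdot\|$ is the Euclidean
norm.

\subsection{Constrained objective}

Task $t\in\{1,\dots,T\}$ has $m_t$ observations
$(x_{ti},y_{ti})\in\R^d\times\R$ with law $P_t$, and all $N=\sum_t m_t$
observations are independent. Its predictor is
\[
h_t(x)=\ip{a_t+a_0}{U^\top x},
\]
where $U$ is a $d\times d$ orthogonal matrix, $a_0$ is the shared vector, and
$A=[a_1,\dots,a_T]$ holds the offsets. Let $\|A\|_{2,1}$ be the sum of the
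norms of the rows of $A$, and let $\gamma,\beta>0$. The method of \cite{LTLT}
minimizes the total empirical loss plus
$\frac\gamma T\|A\|_{2,1}^2+\beta\|a_0\|^2$. For the generalization analysis,
\cite[Sec.~IV]{LTLT} replaces these penalties by the constraints
\begin{equation}\label{eq:constraints}
\|A\|_{2,1}^2\le T/\gamma,\qquad \|a_0\|^2\le 1/\beta .
\end{equation}
We call a triple $(A,a_0,U)$ satisfying \eqref{eq:constraints}
\emph{feasible}.

\subsection{Conversion to a single linear class}\label{sec:embed}

Put $R_0=\sqrt{1/\beta}$, $R_1=\sqrt{T/\gamma}$ and $R=R_0+R_1$. In
$(\R^d)^{T+1}$, with blocks numbered $0,\dots,T$, define
\[
w=\frac1{\sqrt R}\Bigl(\frac{Ua_0}{\sqrt{R_0}},\frac{Ua_1}{\sqrt{R_1}},
\dots,\frac{Ua_T}{\sqrt{R_1}}\Bigr),\qquad
\psi_t(x)=\sqrt R\,\bigl(\sqrt{R_0}\,x,0,\dots,0,\sqrt{R_1}\,x,0,\dots,0\bigr),
\]
where $\sqrt{R_1}\,x$ occupies block $t$. Since
$\sum_{t=1}^T\|a_t\|^2\le\|A\|_{2,1}^2$, every feasible triple satisfies
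\begin{equation}\label{eq:embed}
h_t(x)=\ip{w}{\psi_t(x)},\qquad
\|w\|^2\le\frac{R_0+R_1}{R}=1,\qquad
\|\psi_t(x)\|=R\|x\| .
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

Losses are measurable and nonnegative, as is implicit in \cite{LTLT}. The
regularity assumption is the one used there.

\begin{defn}
Let $c\ge0$. A loss $l$ is \emph{$c$-admissible} for a class of predictors if
$|l(y,h(x))-l(y,h'(x))|\le c\,|h(x)-h'(x)|$ for all $h,h'$ in the class and all
examples $(x,y)$.
\end{defn}

For a triple $(A,a_0,U)$, write the total generalization gap as
\[
\Delta(A,a_0,U)=\sum_{t=1}^T\sum_{i=1}^{m_t}
\Bigl(E_{(x,y)\sim P_t}\,l\bigl(y,h_t(x)\bigr)
-l\bigl(y_{ti},h_t(x_{ti})\bigr)\Bigr),
\]
and let $S(X_t)=\frac1{m_t}\sum_{i=1}^{m_t}\|x_{ti}\|^2$.

\begin{theorem}[{\cite[Theorem 2]{LTLT}}]\label{main}
Suppose that, on the predictors of feasible triples, $l$ is $c$-admissible and
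bounded by $B$. Let $0<\delta<1$. With probability at least $1-\delta$, every
feasible triple satisfies
\begin{equation}\label{eq:main}
\Delta(A,a_0,U)\le
2c\left(\sqrt{\frac T\gamma}+\sqrt{\frac1\beta}\right)
\sqrt{\sum_{t=1}^T m_tS(X_t)}+3B\sqrt{\frac{N\ln(2/\delta)}2}.
\end{equation}
If also $m_1=\dots=m_T=m$ and all inputs have norm at most $r$, then on the
same event
\begin{equation}\label{eq:equal}
\frac{\Delta(A,a_0,U)}{mT}\le
\frac{2cr}{\sqrt{\gamma m}}+\frac{2cr}{\sqrt{\beta mT}}
+3B\sqrt{\frac{\ln(2/\delta)}{2mT}}.
\end{equation}
\end{theorem}

\begin{remk}
The statement in \cite{LTLT} speaks of an optimal solution, with the penalties
and the constraints \eqref{eq:constraints} interchanged, and its proof uses
\eqref{eq:constraints}. Theorem~\ref{main} covers every feasible triple,
optimal or not.

The constraints cannot be omitted, even for a minimizer of the penalized
objective. Take $T=\gamma=\beta=1$, $y=1$, $l(y,s)=\min\{1,|y-s|\}$, and $x$
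uniform on the standard basis of $\R^{2m}$. The least penalty that produces
$v=U(a_0+a_1)$ is $\|v\|^2/2$. If the $j$th basis vector is observed $n_j$
times, the objective is therefore
$\sum_j\bigl(n_j\min\{1,|1-v_j|\}+v_j^2/2\bigr)$. Its minimizer has $v_j=1$
when $n_j\ge1$ and $v_j=0$ otherwise. Thus $\Delta/m\ge1/2$ for every sample,
while the right side of \eqref{eq:equal} tends to zero as $m\to\infty$.
\end{remk}

Appendix~\ref{app} proves Theorem~\ref{main}.

\section{Conclusions and future work}\label{sec:conclusion}

The generalization bound of \cite{LTLT} follows from one induction, once the
center of a quadratic penalty is allowed to vary. Like the original proof, ours
uses the constraint on $A$ only through $\sum_{t=1}^T\|a_t\|^2\le T/\gamma$.
Bounds that exploit the matrix structure of $A$ are available by the Rademacher
method \cite{KSST}. It would be interesting to recover them by moving a
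non-Euclidean penalty in the same way.

\appendices
\section{Proof of Theorem \ref{main}}\label{app}

We assume $B>0$, since otherwise $\Delta=0$. The one tool we need concerns a
single random variable.

\begin{lemma}[Hoeffding \cite{H}]\label{lem:hoeffding}
If $X$ takes values in an interval of length $B$, then
$Ee^{\lambda X}\le e^{\lambda EX+\lambda^2B^2/8}$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
The function $\Lambda(\lambda)=\ln Ee^{\lambda X}$ has $\Lambda(0)=0$ and
$\Lambda'(0)=EX$. Its second derivative is the variance of $X$ under the law
reweighted by $e^{\lambda X}$, and so is at most $B^2/4$. Apply Taylor's
formula.
\end{proof}

The next lemma is the induction.

\begin{lemma}\label{lem:main}
Let $z_1,\dots,z_N$ be independent, and let $W$ be a nonempty subset of $\R^D$.
Let $f_k(w,z)\in[0,B]$ and $\phi_k(z)\in\R^D$ be measurable in $z$, with
\begin{equation}\label{eq:lip}
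|f_k(w',z)-f_k(w,z)|\le|\ip{w'-w}{\phi_k(z)}|
\qquad\text{for all }w,w'\in W\text{ and all }z .
\end{equation}
Fix $\alpha>0$ and $0<\delta<1$, and put
$\xi_k=\min\{B,\|\phi_k(z_k)\|^2/\alpha\}$. With probability at least
$1-\delta$, every $w\in W$ satisfies
\begin{equation}\label{eq:lemma}
\sum_{k=1}^N\bigl(Ef_k(w,z_k)-f_k(w,z_k)\bigr)\le
\alpha\|w\|^2+\sum_{k=1}^NE\xi_k+B\sqrt{\frac{N\ln(1/\delta)}2}.
\end{equation}
\end{lemma}

\begin{proof}
Multiplying $w$ by $\sqrt\alpha$ and dividing $\phi_k$ by $\sqrt\alpha$, we may
take $\alpha=1$. We may also take $W$ finite. Indeed, both sides of
\eqref{eq:lemma} are continuous in $w$, so the failure event is the increasing
union of the failure events for finite initial segments of a dense sequence in
$W$.

Let $G_k(w)$ be the sum of the first $k$ terms on the left of
\eqref{eq:lemma}, and put
\[
F_k(u)=\max_{w\in W}\bigl\{G_k(w)-\|w-u\|^2\bigr\}.
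\]
For fixed $\lambda>0$, we show by induction that
\begin{equation}\label{eq:claim}
Ee^{\lambda F_k(u)}\le
\exp\Bigl(\lambda\sum_{j\le k}E\xi_j+k\lambda^2B^2/8\Bigr)
\qquad\text{for every }u\in\R^D .
\end{equation}
The case $k=0$ holds because $F_0\le0$.

For the step, fix $u$ and $z_1,\dots,z_{k-1}$, and write $E_k$ for the
expectation with these held fixed. Put $H(v)=G_{k-1}(v)-\|v-u\|^2$. Let
$w=w(z_k)$ attain $F_k(u)$, with ties broken by a fixed order on $W$. Let $w'$
have the same law as $w$ and be independent of $z_k$. Then $E_kH(w')=E_kH(w)$,
and $E_kf_k(w',z_k)$ is the mean of the expected loss of $w$. Hence
\begin{equation}\label{eq:swap}
E_kF_k(u)=E_k\Bigl[\frac{H(w)+H(w')}2+f_k(w',z_k)-f_k(w,z_k)\Bigr].
\end{equation}
Let $p=\phi_k(z_k)$ if $\|\phi_k(z_k)\|^2\le B$, and $p=0$ otherwise. Choose
$q\in\{p,-p\}$ with $\ip{w'-w}{q}\ge0$. By \eqref{eq:lip} in the first case,
and by $0\le f_k\le B$ in the second,
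\[
f_k(w',z_k)-f_k(w,z_k)\le\ip{w'-w}{q}-\|q\|^2+\xi_k .
\]
Completing the square gives
\begin{align*}
\frac{H(w)+H(w')}2+\ip{w'-w}{q}-\|q\|^2
&=\frac{G_{k-1}(w')-\|w'-(u+q)\|^2}2+\frac{G_{k-1}(w)-\|w-(u-q)\|^2}2\\
&\le\frac{F_{k-1}(u+p)+F_{k-1}(u-p)}2 .
\end{align*}
Substituting these two estimates in \eqref{eq:swap}, we obtain
\begin{equation}\label{eq:move}
E_kF_k(u)\le E\xi_k+E_k\,\frac{F_{k-1}(u+p)+F_{k-1}(u-p)}2 .
\end{equation}
As $z_k$ varies, $F_k(u)$ stays in an interval of length $B$, because
$0\le f_k\le B$. Lemma~\ref{lem:hoeffding}, inequality \eqref{eq:move} and the
convexity of the exponential now give
\[
E_ke^{\lambda F_k(u)}\le e^{\lambda E\xi_k+\lambda^2B^2/8}\;
E_k\,\frac{e^{\lambda F_{k-1}(u+p)}+e^{\lambda F_{k-1}(u-p)}}2 .
\]
The centers $u\pm p$ depend only on $z_k$. We may therefore integrate over
$z_1,\dots,z_{k-1}$ with $z_k$ fixed and apply the induction hypothesis at
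these two centers. This proves \eqref{eq:claim}.

Finally, for $s>0$, Markov's inequality with $\lambda=4s/(NB^2)$ gives
\[
\Pr\Bigl\{F_N(0)>\sum_{k=1}^NE\xi_k+s\Bigr\}\le e^{-2s^2/(NB^2)}.
\]
Taking $s=B\sqrt{N\ln(1/\delta)/2}$ yields \eqref{eq:lemma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
List the observations as $z_1,\dots,z_N$, and let $W$ consist of the vectors
$w$ of Section~\ref{sec:embed} that come from feasible triples. If $z_k$
belongs to task $t$, set
\[
f_k(w,(x,y))=l\bigl(y,\ip{w}{\psi_t(x)}\bigr),\qquad
\phi_k(x,y)=c\,\psi_t(x).
\]
Admissibility gives \eqref{eq:lip}, and the left side of \eqref{eq:lemma} is
$\Delta$. By \eqref{eq:embed}, the claim \eqref{eq:main} reads
$\Delta\le2\rho+3\tau$, where
\[
\rho=\Bigl(\sum_{k=1}^N\|\phi_k(z_k)\|^2\Bigr)^{1/2},\qquad
\tau=B\sqrt{\frac{N\ln(2/\delta)}2}.
\]

The function $\mu(\alpha)=\sum_kE\xi_k$ is continuous for $\alpha>0$ and takes
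values in $[0,NB]$. By the intermediate value theorem, there is a nonrandom
$\alpha\in[\tau,\tau+NB]$ with $\alpha=\max\{\tau,\mu(\alpha)\}$. For this
$\alpha$, each of the following holds with probability at least $1-\delta/2$:
\[
\Delta\le\alpha+\mu(\alpha)+\tau\ \text{ for all feasible triples},
\qquad\qquad
\mu(\alpha)\le\sum_{k=1}^N\xi_k+\tau .
\]
The first is Lemma~\ref{lem:main}, since $\|w\|\le1$. The second is
Lemma~\ref{lem:main} for the one-point set $\{0\}$, with losses $\xi_k$ and
zero feature vectors, which is Hoeffding's inequality.

Suppose both hold. Since $\sum_k\xi_k\le\rho^2/\alpha$, the second gives
$\alpha\le\rho^2/\alpha+\tau$, and so
$(\alpha-\tau)^2\le\alpha(\alpha-\tau)\le\rho^2$. The first then gives
\[
\Delta\le2\alpha+\tau\le2\rho+3\tau ,
\]
which is \eqref{eq:main}. For \eqref{eq:equal}, use
$\sum_tm_tS(X_t)\le mTr^2$ and divide by $N=mT$.
\end{proof}

\end{document}
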